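# The Order of a Stable Continuation: Bounded for Scalar Chains, Uncomputable for Vector Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuation method of Nikitin, Canudas-de-Wit and Frasca turns a spatially invariant linear ODE into a PDE by truncating Taylor series at an order $d$. Truncation can destroy stability, and their paper offers guidelines for choosing $d$. We show how far such guidelines can be taken. For a scalar chain with interaction radius $S$, some valid order $d\le 3S^2+9S$ preserves stability, whatever the gains. For vector states we construct a family of exponentially stable chains with a seven-point stencil, a fixed state dimension, and gains in $\mathbb Z[\pi]$ that are affine in one integer parameter. Each chain either has exponentially stable continuations of infinitely many orders, or has an unstable continuation at every order $d\ge1$. No algorithm can tell which case occurs, and the least stable order has no computable bound. On a planar lattice the same holds with integer gains.

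## I. Introduction

Long chains of identical units are easier to understand when they are replaced by a continuous medium. The usual replacement expands the interactions in spatial derivatives and keeps finitely many terms. More terms describe long waves better, but they can make short waves grow. Bobylev found this effect in the Burnett equations [1], and Rosenau proposed a regularization to avoid it for mass-spring chains [2]. Exact continuous counterparts of linear lattices, based on Fourier interpolation, are studied in [3].

Nikitin, Canudas-de-Wit and Frasca [4] developed the truncation into a modeling and control method called *continuation*. They proved that the ODE can be recovered from the PDE once the order $d$ is at least the number of stencil points minus one. They also proved that the spectra converge pointwise, and that an unstable ODE has unstable continuations at all large orders. Stability is not inherited in the same way, so their Corollaries 3 and 4 give guidelines for selecting $d$. Their Section IV extends the method to vector states and to several space dimensions. This leaves a basic question: given a stable ODE, which orders must be tried before a stable PDE is found or ruled out?

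Undecidable stability problems are known for switched and nonlinear systems [5]. Richardson [6] and Wang [7] proved undecidability for expressions containing several nested sines. These results do not answer our question. Here every system is linear with constant coefficients, and the stability of each individual ODE or PDE is decidable.

We prove that the answer depends on the dimension of the state. For scalar chains, the orders to be tried are bounded in terms of the stencil alone. For vector-valued chains with gains in $\mathbb Z[\pi]$, the existence of a stable order encodes the halting problem, even when the ODE is exponentially stable. We know of no earlier undecidability result for the choice of a truncation order.

The idea is that, at frequencies near $0.31d$, the Taylor polynomial of a unit shift is still accurate, while those of longer shifts have already diverged. The first supplies a sine, and the phases of the others reveal $d$. One block of the system can therefore test the fractional part of one polynomial in a root of $d$. Finitely many such tests turn out to express any Diophantine equation.

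The proof uses the Davis–Putnam–Robinson–Matiyasevich theorem [8] and borrows three classical devices: the coding of unknowns as digits, as in Matiyasevich and Robinson [9], asymptotics of exponential sections going back to Szegő [10], and the representation of polynomials by weighted graphs, as in Valiant [11].

Section II treats scalar systems. Section III constructs the vector-valued family, and Section IV removes $\pi$ from its gains by adding a space dimension. Two technical lemmas are proved in the Appendix.

## II. Order for Scalar Systems

Consider nodes $n\in\mathbb Z$ with states $\rho_n\in\mathbb R^m$ and real matrix gains:
$$\dot\rho_n=\sum_{s=-S}^{S}A_s\rho_{n+s}.\tag{1}$$
We take unit spacing, since another spacing only rescales the frequency. The continuation of order $d$ defined in [4] is
$$\frac{\partial\rho}{\partial t}=\sum_{k=0}^d\frac1{k!}\Big(\sum_s s^kA_s\Big)\frac{\partial^k\rho}{\partial x^k}.\tag{2}$$
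On this stencil it is *valid* when $d\ge2S$ [4, Theorem 1]. With $T_d(z)=\sum_{k\le d}z^k/k!$, the symbols of (1) and (2) are
$$\hat A(\omega)=\sum_sA_se^{is\omega},\qquad \hat A_d(\omega)=\sum_sA_sT_d(is\omega).$$

**Definition 1.** A system is *unstable* if its symbol has an eigenvalue with positive real part at some real frequency, and *stable* otherwise. It is *exponentially stable* if its symbol $\hat A$ satisfies $\|e^{t\hat A(\omega)}\|\le Ce^{-ct}$ for all $\omega$ and $t\ge0$, with some $C,c>0$.

The last property is exponential decay in $\ell^2$ for the ODE and in $L^2$ for the PDE.

### A. Motivating example

Let $m=1$ and $b_s=A_s+A_{-s}$ for $s\ge1$. The coefficient of $\omega^{2k}$ in $\operatorname{Re}\hat A_d$, for $2\le2k\le d$, is $(-1)^k\sum_sb_ss^{2k}/(2k)!$. Solving a Vandermonde system makes it positive for $k=S,\dots,2S-1$. If $A_0$ is sufficiently negative, the ODE is exponentially stable, yet all valid orders below $4S$ are unstable.

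For $m=2$, the symbol $\operatorname{diag}(-2+\cos\omega,\,-2-\cos\omega)$ is exponentially stable, and every order $d\ge2$ is unstable. Thus the search for a stable order may be delayed for scalar states, and may never end for vector states.

### B. Choice of the order

**Theorem 1.** *For every scalar system (1) with $S\ge1$ there is an order $d$ with $2S\le d\le3S^2+9S$ such that*
$$\operatorname{Re}\hat A_d(\omega)\le\operatorname{Re}\hat A(\omega)\quad\text{for all }\omega.$$
*This valid continuation is stable, or exponentially stable, whenever the ODE is.*

*Proof.* Put $R_k(x)=(-1)^k(\operatorname{Re}T_{2k}(ix)-\cos x)$. Then
$$\operatorname{Re}\hat A_{2k}(\omega)-\operatorname{Re}\hat A(\omega)=(-1)^k\sum_{s=1}^Sb_sR_k(s\omega).\tag{3}$$
We may assume that $\omega>0$ and that some $b_s$ is nonzero.

For $x>0$, the function $x-\sin x$ is positive and increasing. Its quotient by $x^3$ is nonincreasing, because $3\sin x\le x(2+\cos x)$. Indeed, $x-3\sin x/(2+\cos x)$ has derivative $(1-\cos x)^2/(2+\cos x)^2$. Moreover,
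$$R_1(x)=x\int_0^1(\tau x-\sin\tau x)\,d\tau,\qquad R_{k+1}(x)=x^2\int_0^1(1-\tau)R_k(\tau x)\,d\tau.$$
By induction, $R_k>0$, $R_k/x^{2k-1}$ is nondecreasing, and $R_k/x^{2k+2}$ is nonincreasing. Hence
$$R_k(s'\omega)/R_k(s\omega)=(s'/s)^p\quad\text{for some }p\in[2k-1,2k+2].\tag{4}$$

Consider the affine functions $p\mapsto\log|b_s|+p\log s$ on $[2S,3S^2+9S]$. There are at most $S$ of them, so one, with index $s$, is maximal on an interval of length $3S+7$. Remove a length $3S/2$ from each end. Since $|\log(s'/s)|\ge|s'-s|/S$, on the remaining interval
$$|b_{s'}|(s'/s)^p\le e^{-3|s'-s|/2}|b_s|.$$
This interval has length 7, so it contains $[2k_0-1,2k_0+4]$ for an integer $k_0$. By (4) and $2\sum_{j\ge1}e^{-3j/2}<1$, the sum in (3) has the sign of $b_s$ for both $k=k_0$ and $k=k_0+1$. For one of these values, (3) is negative for all $\omega>0$. ∎

In particular, a scalar seven-point system never needs an order above 54.

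## III. Order for Vector-Valued Systems

Fix $S=3$ and a recursively enumerable set $E\subset\mathbb N$. We will build a system with a parameter $a\in\mathbb N$ that has a stable valid continuation exactly when $a\in E$.

An order is called *admissible* if $d\equiv2\pmod4$. A quantity is *negligible* if it is $O(\theta^d)$ for a constant $\theta<1$. Unless stated otherwise, constants and thresholds depend only on $E$. In particular, they do not depend on $a$.

### A. Reading the order from the symbol

Put $z_s=T_d(is\omega)$ for $s=1,2,3$, and let $y=y_d(\omega)\in\mathbb R^6$ list their real and imaginary parts. For the ODE, put $z_s=e^{is\omega}$ instead. Let $r(\omega)=|\omega|^d/d!$. Stirling's bounds give
$$\frac{(e|\omega|/d)^d}{e\sqrt d}\le r(\omega)\le(e|\omega|/d)^d.$$
For admissible $d$ and $\varepsilon=1/d$, Lemma 1 in the Appendix gives, uniformly in $\omega$,
$$T_d(i\omega)=e^{i\omega}-r(\omega)\big(H(i\omega/d,\varepsilon)+O(\varepsilon^4)\big).\tag{5}$$
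Here $H$ is a rational function with rational coefficients, and for real $\sigma$
$$H(i\sigma,\varepsilon)=\frac{\sigma(\sigma-i)}{1+\sigma^2}\Big(1+\frac{\varepsilon}{(\sigma+i)^2}\Big)+O(\varepsilon^2).\tag{6}$$
Consequently, for large admissible $d$,
$$\begin{aligned}|e^{i\omega}-T_d(i\omega)|&\le2r(\omega)&&\text{for all }\omega,\\ \operatorname{Re}\big(e^{i\omega}-T_d(i\omega)\big)&\ge r(\omega)/11&&\text{for }|\omega|\ge d/3.\end{aligned}\tag{7}$$

**Definition 2.** A function of $(y,a)$ is *regular* if it is a quotient of polynomials over $\mathbb Q(\pi)$ whose denominator is at least 1 at every real point.

Regular functions are closed under sums, products, and $f\mapsto1/(1+f)$ for $f\ge0$. They are also closed under the softened division
$$f\div h=\frac{fh}{h^2+\eta},\qquad\eta=\frac1{1+|y|^2}.$$
The following regular function selects the frequencies of interest:
$$W(y)=(|z_1|^2-1)^2+\frac{16+|z_3|^2}{1+|z_2|^4}.$$
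For the ODE, $W=17/2$ at every frequency.

**Proposition 1.** *There are regular functions $D(y)$ and $\Omega(y)$ with rational coefficients such that, for large admissible $d$:*

1. *If $0.31d\le\omega\le0.32d$, then $W$ is negligible.*
2. *If $W\le1$, then $\eta$ is negligible, $D=d+O(d^{-2})$ and $\Omega=\omega+O(d^{-2})$.*

*Proof.* In the first case $r(\omega)$ is negligible, since $0.32e<1$. Both $r(2\omega)$ and $r(2\omega)^2/r(3\omega)=r(4\omega/3)$ are exponentially large, since $4\cdot0.31e/3>1$. The claim follows from (7).

Now let $W\le1$. Then $|z_1|\le2$, so (7) gives $|\omega|\le d/2$. Also $|z_2|^4\ge15+|z_3|^2$, so $r(2\omega)\ge0.4$ and $|\omega|\ge d/6$. Since $r(3\omega)=(3/2)^dr(2\omega)$, the number $|z_3|$ is exponentially large. Hence so are $|z_2|$ and $r(2\omega)$, and $\eta$ is negligible.

Put $v=\omega/d$, so that $1/6\le|v|\le1/2$. For $s=2,3$, the term $e^{is\omega}$ in (5) can now be absorbed into the error. Thus
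$$p_s:=-\frac{\operatorname{Re}z_s}{s\operatorname{Im}z_s}=\Phi_s(v,\varepsilon)+O(\varepsilon^4),\qquad \Phi_s:=-\frac{\operatorname{Re}H(isv,\varepsilon)}{s\operatorname{Im}H(isv,\varepsilon)}.$$
By (6),
$$\Phi_s(v,\varepsilon)=v-\frac{2\varepsilon v}{1+s^2v^2}+O(\varepsilon^2).$$
The rational map $\Phi=(\Phi_2,\Phi_3)$ is smooth near $\{1/6\le|v|\le1/2,\ \varepsilon=0\}$. Its Jacobian determinant on that set is $10v^3/((1+4v^2)(1+9v^2))$, which is bounded away from zero.

Apply two Newton steps to the equation $\Phi=(p_2,p_3)$, starting from $(p_2,0)$. The initial error is $O(\varepsilon)$, so the result is $(\hat v,\hat\varepsilon)=(v,\varepsilon)+O(\varepsilon^4)$. Then $1/\hat\varepsilon$ and $\hat v/\hat\varepsilon$ approximate $d$ and $\omega$ within $O(d^{-2})$.

This computation uses a fixed number of arithmetic operations. Every divisor has modulus at least $c/d$, and all quantities from $p_2,p_3$ onward are $O(d)$. Replacing each division by $\div$ therefore changes the outputs negligibly, and defines $D$ and $\Omega$. ∎

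### B. Arithmetic tests

One frequency provides only one sine. We therefore need conditions on a real number $x$ that each involve a single phase.

A *test* consists of a nonconstant polynomial $\varphi\in\mathbb Q[x]$, an integer $p\ge2$, and integers $\gamma,\gamma'$. Its residual is
$$F(x,a,Z)=\big|x^p(Z-1)+2\pi i(\gamma+\gamma'a)x\big|,\tag{8}$$
and we abbreviate $F(x,a)=F(x,a,e^{2\pi i\varphi(x)})$. We always add a special test with $\varphi_0(x)=x$ and $F_0=a/\sqrt{1+x^2}$. For $x\ge1$, the bound $F_0\le2$ implies $a\le3x$.

**Proposition 2.** *There are tests $F_0,\dots,F_J$ and a number $x_0$ such that, for all $a\in\mathbb N$:*

1. *If $a\in E$, then $\max_jF_j(x,a)\to0$ along some sequence $x\to\infty$.*
2. *If $a\notin E$, then $\max_jF_j(x,a)>2$ for all $x\ge x_0$.*

*Proof.* By [8], there is an integer polynomial $Q$ such that $a\in E$ exactly when $Q(a,w)=0$ has an integer solution $w$. Introduce new unknowns for $a$ and for products. This gives a system of equations of degree at most two in unknowns $w_1,\dots,w_q$, in which $a$ occurs only in the equation $w_1=a$.

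Let $\kappa=2^q+1$ and $u=(u_0,\dots,u_{\kappa-1})$. Place $w_l$ at position $2^l$, and impose $u_k=0$ at the other positions. The sums $2^l+2^{l'}$ with $l\le l'$ are distinct, so every $w_l^2$, and every $2w_lw_{l'}$ with $l<l'$, is an entry of the convolution $u*u$. Our system is thus equivalent to finitely many equations with integer coefficients,
$$I_\nu(u)+\gamma_\nu+\gamma'_\nu a=0,\qquad I_\nu(u)=\sum_k\alpha_{\nu k}u_k+\sum_k\beta_{\nu k}(u*u)_k.\tag{9}$$
We may assume that each $I_\nu$ has a nonzero coefficient, adding the vanishing unknown $u_0$ if necessary.

Set $M=12\kappa+8$ and $\Delta=(2M)!$. For $0\le k\le2\kappa-2$, put $n_k=4k+4<M$ and
$$\Lambda_k(x)=\frac{Mx^{M-n_k}}{M-n_k},\qquad\Theta_k(x)=\frac{2M^2x^{2M-n_k}}{(2M-n_k)(M-n_k)}.$$
Suppose that $N$ is a large multiple of $\Delta$, that $b=O(N^{4\kappa})$ is an integer, and that $x>0$ satisfies $x^M=N^M+b+O(N^{-2M})$. The binomial series gives
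$$\Lambda_k(x)=\Lambda_k(N)+bN^{-n_k}+O(N^{-8}),$$
$$\Theta_k(x)=\Theta_k(N)+2b\Lambda_k(N)+b^2N^{-n_k}+O(N^{-8}).$$
Both $\Lambda_k(N)$ and $\Theta_k(N)$ are integers. Hence, modulo 1,
$$\Lambda_k(x)\equiv bN^{-4k-4}+O(N^{-8}),\qquad\Theta_k(x)\equiv b^2N^{-4k-4}+O(N^{-8}).\tag{10}$$
These polynomials read the digits of $b$ and $b^2$ in base $N^4$. We use the following tests.

| Type | $\varphi$ | $p$ | $(\gamma,\gamma')$ |
|---|---|---|---|
| I | $x/\Delta$ | $M-4\kappa$ | $(0,0)$ |
| II | $x^M$ | $2M$ | $(0,0)$ |
| III, for each $k<\kappa$ | $\Lambda_k$ | $3$ | $(0,0)$ |
| IV, for each $\nu$ | $\sum_k\alpha_{\nu k}\Lambda_k+\sum_k\beta_{\nu k}\Theta_k$ | $5$ | $(\gamma_\nu,\gamma'_\nu)$ |

To prove the second claim, suppose that $x$ is large and all residuals are at most 2. Then $a\le3x$. Recall that $|e^{2\pi i\theta}-1|$ is comparable to the distance from $\theta$ to $\mathbb Z$.

Test I gives $x=N+O(N^{4\kappa-M})$ with $\Delta\mid N$. Test II then gives $x^M=N^M+b+O(N^{-2M})$ with an integer $b=O(N^{4\kappa-1})$. Write
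$$b=\sum_{k<\kappa}u_kN^{4k},\qquad u_k\in\mathbb Z,\quad|u_k|\le N^4/2.$$
By (10), $\Lambda_k(x)\equiv u_kN^{-4}+O(N^{-4})$, so the tests III force $u_k=O(N)$. Thus $(u*u)_k=O(N^2)$. Using (10) again, a test of type IV has
$$\varphi(x)\equiv I_\nu(u)N^{-4}+O(N^{-6}),\qquad I_\nu(u)=O(N^2).$$
Its residual bound and $a\le3x$ imply $|e^{2\pi i\varphi(x)}-1|=O(N^{-3})$, so in fact $I_\nu(u)=O(N)$. Expanding the exponential now yields
$$F(x,a)=2\pi N\,|I_\nu(u)+\gamma_\nu+\gamma'_\nu a|+O(1/N).\tag{11}$$
For large $N$, the integer inside the modulus must vanish. Hence (9) is solvable and $a\in E$.

For the first claim, fix $a\in E$ and a solution $u$ of (9), on which constants may now depend. Put $b=\sum u_kN^{4k}$ and $x=(N^M+b)^{1/M}$, and let $N\to\infty$ through multiples of $\Delta$. Test II has residual zero. Since $x-N=O(N^{4\kappa-3-M})$, test I has residual $O(N^{-3})$. By (10) and (11), the tests III and IV have residuals $O(1/N)$. Finally, $F_0\to0$. ∎

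### C. From tests to polynomials

Let $P=1+\max_jp_j+\max_j\deg\varphi_j$, and fix a prime $K>P$. The tests tolerate small errors in their arguments. Namely, if
$$X=x(1+O(x^{-P})),\qquad Z=e^{2\pi i\varphi_j(X)}+O(x^{-P}),\tag{12}$$
then direct substitution gives
$$\begin{aligned}F_j(X,a,Z)&=F_j(x,a)+O(1/x)&&\text{for }a\le3x,\\F_0(X,a,Z)&=F_0(x,a)(1+O(1/x))&&\text{for all }a.\end{aligned}\tag{13}$$

**Proposition 3.** *There are polynomials $g_0,\dots,g_J$ in $(y,a)$ over $\mathbb Q(\pi)$, of a common degree $\ell\ge4$, such that for all $a\in\mathbb N$ and all large admissible $d$:*

1. *For the ODE, every $g_j$ is positive at every frequency.*
2. *If $\max_jF_j(d^{1/K},a)\le1/2$, then $g_j(y_d(\omega),a)\ge c(1+|\omega|)^{d\ell}$ for all $j$ and $\omega$, where $c=c(a,d)>0$.*
3. *If $\max_jF_j(d^{1/K},a)>2$, then $g_j(y_d(\omega),a)<0$ for some $j$ and $\omega$.*

*Proof.* We first express the $K$-th root rationally. The field extension $\mathbb Q(x)/\mathbb Q(x^K)$ has prime degree $K$. Since $0<\deg\varphi_j<K$, it is generated by $\varphi_j$. Hence there are rational polynomials $U_j$ and $V_j\ne0$ with
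$$U_j(\varphi_j(x),x^K)=xV_j(x^K).\tag{14}$$
Define the regular functions
$$\psi=10\Omega/\pi-D,\qquad X=U_j(\psi,D)\div V_j(D),$$
put $Z=z_1^{20}$, and set
$$\Gamma_j=W+(1+X^2)^P\Big[\big((X^K\div D)-1\big)^2+\big(\psi-\varphi_j(X)\big)^2\Big]+\frac1{1+F_j(X,a,Z)^2}-\frac12.\tag{15}$$
This function is regular. Let $\tilde g_j$ be its numerator, with denominator at least 1. Choose a multiple $\ell$ of 4 exceeding every $\deg\tilde g_j$, and put
$$g_j=\tilde g_j+(|z_1|^2-1)^{\ell/2}.$$
For the ODE we have $\Gamma_j\ge8$, which proves the first claim. From now on let $x=d^{1/K}$.

Under the hypothesis of the second claim, $a\le3x$. Suppose that $\Gamma_j\le0$ at some frequency. Then every nonnegative summand of (15) is at most $1/2$. Proposition 1 applies and gives
$$\psi=10\omega/\pi-d+O(1/d).\tag{16}$$
Since $K$ is odd, the first square in (15) forces $X$ to be positive and comparable to $x$. The weight $(1+X^2)^P$ then gives
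$$X=x(1+O(x^{-P})),\qquad\psi=\varphi_j(X)+O(x^{-P})=o(d).$$
Thus $\omega/d=\pi/10+o(1)<1/3$, and $z_1-e^{i\omega}$ is negligible by (7). Because $d$ is an integer, (16) implies $Z=e^{2\pi i\psi}+O(1/d)$. So (12) holds, and (13) gives $F_j(X,a,Z)<1$. This contradicts $\Gamma_j\le0$.

Therefore $g_j>0$ at every frequency. For fixed $a$ and $d$, the degree condition gives $g_j\sim r(\omega)^\ell$ as $|\omega|\to\infty$. The second claim follows.

For the third claim, choose $j=0$ if $F_0(x,a)>2$. Otherwise $a\le3x$, and we choose any $j$ with $F_j(x,a)>2$. On the interval $0.311d\le\omega\le0.319d$, both $W$ and $z_1-e^{i\omega}$ are negligible, and (16) holds. The continuous function $\psi-\varphi_j(D^{1/K})$ changes sign there, since $3.11<\pi<3.19$ and $\varphi_j(D^{1/K})=o(d)$.

Take a frequency at which it vanishes. By (14), $X$ differs negligibly from $D^{1/K}$, so the weighted squares in (15) are negligible. Again (12) holds, and (13) gives $F_j(X,a,Z)\ge1.9$. Hence $\tilde g_j\le\Gamma_j\le-1/4$. The term added to $\tilde g_j$ is negligible, so $g_j<0$. ∎

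### D. Construction of the system

Define the affine function
$$\mu(y,a)=3+a+22(1-\operatorname{Re}z_3).$$
For the ODE, and for large admissible $d$, it satisfies
$$\mu\ge\max(1,a,|z_1|,|z_2|,|z_3|)\quad\text{for all }\omega.\tag{17}$$
Indeed, if $|3\omega|\ge d/3$, then (7) gives $\mu\ge3+a+2r(3\omega)$ and $|z_s|\le1+2r(3\omega)$. Otherwise every $z_s-e^{is\omega}$ is negligible.

Fix an integer $d_0\ge x_0^K$ such that (17) and Proposition 3 hold for admissible $d\ge d_0$. Lemma 2 in the Appendix turns each pair $(g_j,\mu)$ into a matrix $L_j(y,a)$ that is affine in $(y,a)$. Let $L$ be the direct sum of these matrices and the two scalar blocks
$$L'=-\mu+\tfrac12\operatorname{Im}z_1,\qquad L''=-1-3^{d_0}(1+\operatorname{Re}z_1)-(1-\operatorname{Re}z_3).$$

The scalar blocks exclude the orders not covered by Proposition 3:

- If $d$ is odd, $L'$ is a polynomial of odd degree in $\omega$.
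- If $d$ is a positive multiple of 4, $L'\to+\infty$ as $|\omega|\to\infty$.
- If $d<d_0$ is admissible, $L''\sim(3^{d_0}-3^d)r(\omega)\to+\infty$.

On the other hand, both blocks are at most $-1/2$ for the ODE and for all sufficiently large admissible $d$. For $L'$ this follows from (17). For $|3\omega|\ge d/3$, (7) gives
$$L''\le-1+(2\cdot3^{d_0}-3^d/11)\,r(\omega).$$
At the other frequencies, $L''$ differs negligibly from its ODE value, which is at most $-1$.

It remains to realize $L$ with real gains. Write
$$L=G+aG'+\sum_{s=1}^3(\operatorname{Re}z_s\,P_s+\operatorname{Im}z_s\,Q_s),\qquad\mathcal J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},$$
and set
$$A_0=I_2\otimes G,\qquad B=I_2\otimes G',\qquad A_{\pm s}=\tfrac12(I_2\otimes P_s\pm\mathcal J\otimes Q_s).$$
Consider the chain
$$\dot\rho_n=aB\rho_n+\sum_{s=-3}^3A_s\rho_{n+s}.\tag{18}$$
The matrix $i\mathcal J$ is Hermitian with eigenvalues $\pm1$. Hence the symbol of (18), and that of each continuation, is unitarily similar to $L(y(\omega),a)\oplus L(y(-\omega),a)$ with the corresponding $y$. Multiplying all gains by a positive common denominator puts them in $\mathbb Z[\pi]$ and only rescales time.

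The ODE is exponentially stable for each $a$, by Proposition 3(1), periodicity in $\omega$ and Lemma 2.

If $a\notin E$, Propositions 2(2) and 3(3) and Lemma 2 make every admissible order $d\ge d_0$ unstable. The scalar blocks do the same for all other $d\ge1$.

If $a\in E$, take $x$ from the sequence in Proposition 2(1), and choose an admissible $d$ with $|d-x^K|\le2$. Then $d^{1/K}=x(1+O(x^{-K}))$. By (13), all residuals at $d^{1/K}$ are eventually at most $1/2$. Proposition 3(2) gives $g_j\ge c(a,d)\mu^\ell$, so the continuation is exponentially stable by Lemma 2.

This establishes the main result.

**Theorem 2.** *For every recursively enumerable $E\subset\mathbb N$ there are an integer $m$ and $m\times m$ matrices $A_{-3},\dots,A_3,B$ over $\mathbb Z[\pi]$ such that, for every $a\in\mathbb N$:*

1. *The ODE (18) is exponentially stable.*
2. *If $a\in E$, its continuation is exponentially stable for infinitely many orders.*
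3. *If $a\notin E$, its continuation is unstable for every order $d\ge1$.*

**Corollary 1.** *Let $E$ be the halting set. No algorithm decides from $a$ whether (18) has a stable valid continuation. Moreover, for every computable $f:\mathbb N\to\mathbb N$ there are infinitely many $a$ for which stable valid continuations exist, but all have order greater than $f(a)$.*

*Proof.* The first statement is immediate. For given $a$ and $d$, stability is a first-order statement over the reals with the single parameter $\pi$. Quantifier elimination [12] reduces it to the signs of finitely many integer polynomials at $\pi$. These signs are computable, since $\pi$ is computable and transcendental. If the second statement failed, checking the orders $6\le d\le f(a)$ would decide $E$ outside a finite set, and $E$ would be decidable. ∎

*Remark 1.* The state dimension $m$ is fixed but very large, and at admissible orders the unstable modes may grow extremely slowly. Theorem 2 limits general rules for choosing $d$ and says nothing about typical systems. It concerns the continuation (2), without added regularizing terms.

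## IV. Extension to Integer Gains

The constant $\pi$ enters the gains only through $\psi$ and the explicit factor in (8). In two space dimensions, the second frequency can supply it. Consider the stencil with shifts $(s,0)$ and $(0,s)$ for $|s|\le3$. Continuation replaces each $e^{is\omega_l}$ in the symbol by $T_d(is\omega_l)$.

**Theorem 3.** *On $\mathbb Z^2$ with this thirteen-point stencil, the three conclusions of Theorem 2 hold with integer matrices. Corollary 1 holds as well, for the orders $d\ge6$.*

*Proof.* Form $y$ from $\omega_1$ and $y'$ from $\omega_2$, and put $\Pi=\Omega(y')-\Omega(y)$. Make the following changes:

- Replace $\pi$ by $\Pi$ in $F_j(X,a,Z)$, and use $\psi=(10\Omega\div\Pi)-D$.
- Add $W(y')+100(\Pi-3.14)^2+D^4|z_1+z_1'|^2$ to $\Gamma_j$.
- Add $(|z_1'|^2-1)^{\ell/2}$ to $g_j$, with $\ell$ chosen for the new numerators.
- Add $22(1-\operatorname{Re}z_3')$ to $\mu$.

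All coefficients are now rational. We check Proposition 3 again. Its first claim is unchanged.

Suppose that $\Gamma_j\le0$. Proposition 1 applies to both frequencies, so $\Pi=\omega_2-\omega_1+O(d^{-2})$. Also $|\Pi-3.14|<0.08$. As before, $\psi=o(d)$, whence $\omega_l/d=\Pi/10+o(1)<1/3$ for $l=1,2$. Thus $z_1-e^{i\omega_1}$ and $z_1'-e^{i\omega_2}$ are negligible.

The last term added to $\Gamma_j$ now forces $\omega_2-\omega_1=\pi+O(d^{-2})$. Hence $\Pi=\pi+O(d^{-2})$, equation (16) holds for $\omega_1$, and the residuals change by $o(1)$. We obtain the same contradiction as before. The two terms of degree $\ell$ in $g_j$ give the required growth as $|\omega|\to\infty$ in $\mathbb R^2$.

For the third claim, apply the intermediate value argument along $\omega_2=\omega_1+\pi$. There the terms added to $\Gamma_j$ total less than $10^{-3}$ for large $d$, so $\Gamma_j\le-1/4$ still holds.

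Finally, (17) holds for both $y$ and $y'$, and the scalar blocks exclude the same orders at $\omega_2=0$. Section III-D therefore applies, and clearing denominators gives integer gains. ∎

## V. Conclusion

For scalar chains, the guidelines of [4] can be completed to a finite procedure. The least stable valid order of a stable chain is at most $3S^2+9S$, and can be $4S$ or more. For vector-valued chains with gains in $\mathbb Z[\pi]$, no such procedure exists, even with a fixed state dimension, a seven-point stencil and an exponentially stable ODE. The same is true of planar systems with integer gains.

Two questions are not settled here: the exact growth of the scalar bound with $S$, and decidability for vector-valued systems with integer gains on the line.

## Appendix

**Lemma 1.** *Let $h_0(\zeta)=\zeta/(\zeta-1)$, $h_{k+1}=h_0h_k'$ and $H(\zeta,\varepsilon)=\sum_{k=0}^3\varepsilon^kh_k(\zeta)$. Uniformly for real $\omega$ and $d\ge1$, with $\varepsilon=1/d$,*
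$$T_d(i\omega)=e^{i\omega}+\frac{(i\omega)^d}{d!}\big(H(i\omega/d,\varepsilon)+O(\varepsilon^4)\big).$$

*Proof.* Put $f(z)=e^{-z}\big(T_d(z)-z^dH(z/d,\varepsilon)/d!\big)$, so that $f(0)=1$. We have $(e^{-z}T_d)'=-e^{-z}z^d/d!$, and the recursion gives
$$(1/\zeta-1)H+\varepsilon\,\partial_\zeta H=-1+\varepsilon^4h_3'.$$
Therefore $f'(z)=-\varepsilon^4e^{-z}z^dh_3'(z/d)/d!$.

Each $h_k$ is rational, is bounded at infinity, and has its only pole at 1. Hence $h_k(\zeta)$ and $\zeta h_k'(\zeta)$ are bounded on the imaginary axis. Integrating along that axis,
$$|f(i\omega)-1|\le\frac{C\varepsilon^4}{(d-1)!}\int_0^{|\omega|}\tau^{d-1}\,d\tau=C\varepsilon^4\frac{|\omega|^d}{d!}.$$
This proves the lemma. Formula (6) follows from $h_0'(i\sigma)=(\sigma+i)^{-2}$. ∎

**Lemma 2.** *Let $\mu(w)$ be affine and let $g(w)$ be a polynomial of degree at most $\ell$, where $\ell\ge2$, both over a subfield of $\mathbb R$. There is a square matrix $L(w)$, affine over the same field, with the following properties on the set $\{\mu(w)\ge\max(1,|w|_\infty)\}$:*

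1. *If $g(w)<0$, then $L(w)$ has a positive eigenvalue.*
2. *For each $c>0$ there are $C,c'>0$ such that $g(w)\ge c\mu(w)^\ell$ implies $\|e^{tL(w)}\|\le Ce^{-c't}$ for all $t\ge0$.*

*Proof.* Choose a rational $\delta>0$ such that $\delta|g|\le\mu^\ell$ on the given set. Then $h=\mu^\ell-\delta g$ is nonnegative there. Write $h$ as a nonempty sum of products of $\ell$ affine factors, using constant factors where needed.

For each product take a directed cycle of length $\ell$, with the factors as edge weights. Join all cycles at one common vertex, and let $\mathcal G(w)$ be the weighted adjacency matrix. No two cycles are disjoint, so the characteristic polynomial of $\mathcal G$ is a power of $\lambda$ times $\lambda^\ell-h$.

Set $L=\mathcal G-\mu I$. Its rightmost eigenvalue is $h^{1/\ell}-\mu$, which proves the first claim. If $g\ge c\mu^\ell$, the matrices $L/\mu$ are bounded, and their eigenvalues have real parts at most $(1-\delta c)^{1/\ell}-1<0$. They lie in a compact set of Hurwitz matrices, on which exponential decay is uniform. Since $\mu\ge1$, the second claim follows. ∎
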